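# Interaction Order and the Resolution of Convex Feature Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex feature grouping methods tend to merge groups whose coefficients are close. Han and Zhang proposed to counter this by coupling three coefficients at a time instead of two. We determine how much can be gained by coupling $k$ of the $d$ coefficients. We consider strongly convex penalized least squares problems whose regularizer is fixed before the response is seen, and ask for the smallest gap, in units of the noise level, at which every grouping is recovered. For orthogonal designs and bounded noise, the best gap is of order $1+d/k^2$. It is of order $d/k$ if every term must be convex, and is $d+O(1)$ for convex positively homogeneous regularizers of any order. The lower bounds hold for every normalized design of full column rank and require no symmetry. The first two rates also hold for Gaussian noise and all well-conditioned designs, when the failure probability is small and at most $1/d$ and the fit meets a mild accuracy requirement. In these settings, interactions of order $\sqrt d$ are necessary and sufficient to resolve groups at the noise level.

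## Introduction

Feature grouping looks for sets of predictors that share a regression coefficient. Its standard convex tools, the generalized fused Lasso (GFLasso) (Friedman et al. 2007) and OSCAR (Bondell and Reich 2008), penalize pairs of coefficients. Han and Zhang (2015) observed that such methods often *misfuse* groups that are similar but different. Their Discriminative Feature Grouping (DFG) method keeps the problem convex and penalizes triples. This raises a basic question: can higher-order interactions remove misfusion, and how high must the order be?

Existing theory mostly treats particular penalties. For all-pairs fusion, Panahi et al. (2017) and Sun, Toh, and Yuan (2021) prove recovery at a gap proportional to the number of points divided by the smallest cluster size. Radchenko and Mukherjee (2017) and Stokell, Shah, and Tibshirani (2021) exhibit failures of this penalty. Much smaller gaps can be handled with a preliminary estimate (Ke, Fan, and Wu 2015), a nonconvex penalty on order statistics (Stokell, Shah, and Tibshirani 2021), or integer programming (Behdin et al. 2026). Among results on whole classes of convex penalties, Hejný et al. (2024) describe pattern recovery in fixed dimension, and Celentano and Montanari (2022) bound the estimation error. We know of no earlier result that relates recovery to the interaction order.

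In this paper we find that relation for every order $k$. Our results concern worst-case recovery, designs of full column rank, and strongly convex objectives whose regularizer does not depend on the response. Under an orthogonal design and noise bounded by $\eta$, they read as follows.

| Regularizer | Smallest gap at which all groupings are recovered |
|---|---|
| best of order $k$ | $\asymp\eta(1+d/k^2)$ |
| best of order $k$ with convex terms | $\asymp\eta d/k$ |
| best convex homogeneous, any order | between $(d-2)\eta$ and $(d+2)\eta$ |
| DFG, any fixed parameters | at least $(3d-8)\eta$ |

We also find the dependence on the group size. The first two rows extend to Gaussian noise and well-conditioned designs, at small failure probability and under a mild accuracy requirement.

The main idea is to study the force that holds one coefficient inside a group. It must exceed the noise when the group is small, and stay below the gap however large the group becomes. For a regularizer of order $k$, this force is a polynomial of degree less than $k$ in the group memberships. Markov's inequality then gives the lower bound, and Chebyshev polynomials give a matching regularizer. This use of polynomials is borrowed from query complexity (Nisan and Szegedy 1994; Beals et al. 2001).

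**Notations:** The model is $y=X\beta^*+\epsilon$ with $X\in\mathbb R^{n\times d}$. Let $C=X^TX/n$ and $w=X^T\epsilon/n$. We write $\langle a,b\rangle=a^TCb$ and $\|a\|^2=\langle a,a\rangle$, while $\|\cdot\|_p$ is the $\ell_p$ norm. The $i$th coordinate vector is $e_i$, and $\mathbf 1_B$ is the indicator of $B$. The *groups* of a vector are the maximal sets of indices on which it is constant. The symbols $\lesssim$ and $\asymp$ hide constant factors.

## Background

We study estimators of the form
$$\hat\beta=\arg\min_\beta\ L(\beta)+\Omega(\beta),\qquad L(\beta)=\tfrac1{2n}\|y-X\beta\|_2^2, \tag{1}$$
where $\Omega:\mathbb R^d\to\mathbb R$. GFLasso and DFG use, respectively,
$$\lambda_1\|\beta\|_1+\lambda_2\sum_{i<j}|\beta_i-\beta_j|,\qquad \lambda_1\|\beta\|_1+\lambda_2\sum_i\sum_{\substack{j<l\\ j,l\ne i}}\max\{|\beta_i-\beta_j|,|\beta_i-\beta_l|\}.$$

A function has *order $k$* if it is a sum of terms that each depend on at most $k$ coordinates. The terms are arbitrary and may all be different. We consider three classes.

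- $\mathcal R_k$ contains every $\Omega$ of order $k$ for which $L+\Omega$ is strongly convex. When $C\succ0$, this includes every convex regularizer of order $k$.
- $\mathcal R_k^+\subseteq\mathcal R_k$ contains those for which $L+\Omega$ is a convex quadratic plus a sum of *convex* terms in at most $k$ coordinates each. This is the form used by splitting methods such as ADMM.
- $\mathcal H$ contains every convex, positively homogeneous $\Omega$, of any order.

When $C\succ0$, GFLasso and OSCAR lie in $\mathcal R_2^+\cap\mathcal H$, and DFG lies in $\mathcal R_3^+\cap\mathcal H$.

The regularizer may depend on $X$, the noise level and the parameter class, but not on $y$. Some restriction of this kind is needed, since weights computed from $y$ can encode the output of any clustering algorithm. Our lower bounds therefore do not cover adaptive weights, as in the ADFG method of Han and Zhang, or parameters tuned on the response.

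## Regularizers of Order $k$

In this section we construct two regularizers. Throughout the paper $2\le k\le d$, the integer $m\in[1,d/3]$ is a lower bound on the size of the groups to be fused, and $C\succeq\mu I$ with $0<\mu\le1$.

### Chebyshev Regularizer

A group of size $s$ needs a fusion weight proportional to $1/s$ on each pair. We therefore let the weight depend on a local count.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. For a width $h>0$ and $a\in\mathbb Z$, define the window $\psi_a(t)=\chi(t/h-a)^2$ and the count $N_a(\beta)=\sum_l\psi_a(\beta_l)$. For $\lambda>0$ and a nonnegative $C^2$ function $p$ on $[0,d]$, let
$$\Omega_p(\beta)=\lambda\sum_{a\in\mathbb Z}p(N_a(\beta))\sum_{i<j}\psi_a(\beta_i)\psi_a(\beta_j)\,|\beta_i-\beta_j|. \tag{2}$$

Given signs $s_{ij}=\pm1$, let $f_s$ be (2) with $|\beta_i-\beta_j|$ replaced by $s_{ij}(\beta_i-\beta_j)$. Then $\Omega_p=\max_sf_s$. Define
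$$\|p\|_*=\max_{0\le N\le d}\big(Np(N)+N^2|p'(N)|+N^3|p''(N)|\big).$$

**Lemma 1** *There is a constant $c_0\ge1$, depending only on $\chi$, such that the Hessian of every $f_s$ has operator norm at most $c_0\lambda\|p\|_*/h$. Hence $\Omega_p(\beta)+\frac{c_0\lambda\|p\|_*}{2h}\|\beta\|_2^2$ is convex.*

If $p$ is a polynomial of degree $k-2$, expanding $p(N_a)$ shows that $\Omega_p$ has order $k$. With $T_k$ the Chebyshev polynomial, take
$$F(x)=\frac{1-T_k(1-2x)}{2k^2x},\qquad p_k(N)=M\,\frac{1-F(N/(2d))}{N},\qquad M=10\max\Big\{1,\frac{2d}{mk^2}\Big\}.$$

**Lemma 2** *The function $p_k$ is a polynomial of degree $k-2$ that is nonnegative on $[0,d]$. It satisfies $\|p_k\|_*\le16M$, and $Np_k(N)\ge1$ for $m\le N\le d$.*

Let $\Omega^{\rm Ch}=\Omega_{p_k}$ with $h=32c_0M\lambda/\mu$. By the two lemmas, $\Omega^{\rm Ch}+\frac\mu4\|\cdot\|_2^2$ is convex. Thus $\Omega^{\rm Ch}\in\mathcal R_k$.

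### Termwise Convex Regularizer

Let $\bar p(N)=2/(N+1)$, so that $\|\bar p\|_*\le8$. Put $M^+=1+3d/(mk)$ and $h=16c_0M^+\lambda/\mu$. Define
$$\Omega^+(\beta)=M^+\frac dk\,\mathbb E_S\,\Omega_{\bar p}(\beta_S),$$
where $S$ is a uniformly random $k$-subset of the coordinates and (2) is applied to the subvector $\beta_S$.

By Lemma 1, each $\Omega_{\bar p}(\beta_S)+\frac\mu{4M^+}\|\beta_S\|_2^2$ is convex. After weighting, the added quadratics sum to $\frac\mu4\|\beta\|_2^2$. Since $L-\frac\mu4\|\cdot\|_2^2$ is strongly convex, $\Omega^+\in\mathcal R_k^+$.

**Remark 1** *As in Zhang (2010), the loss absorbs the negative curvature of these regularizers. If a convex regularizer is preferred, replace either $\Omega$ by $\frac12\|\beta\|^2+\frac12\Omega(2\beta)$. This is convex and has order $k$. Its estimator is $\hat\beta/2$, which has the same groups. The factor is undone by rescaling, as for the elastic net (Zou and Hastie 2005).*

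## Optimization Procedure

Problem (1) with $\Omega^{\rm Ch}$ can be solved without expanding the $k$-fold terms. With $t=1/\lambda_{\max}(C)$, iterate
$$x\leftarrow\beta-t\nabla L(\beta),\qquad \beta\leftarrow\arg\min_b\ \tfrac12\|b-x\|_2^2+t\,\Omega^{\rm Ch}(b).$$
The two maps have Lipschitz constants at most $1-t\mu$ and $(1-t\mu/2)^{-1}$. The iteration therefore contracts by the factor $1-t\mu/2$.

By symmetry and uniqueness, the inner minimizer is ordered like $x$. On the cone of vectors with this order, $\Omega^{\rm Ch}$ equals a single $f_s$. Let $\Pi$ be the projection onto the cone, which is isotonic regression. By Lemma 1, the iteration $b\leftarrow\Pi(x-t\nabla f_s(b))$ contracts to the inner minimizer by the factor $1/2$. Each coordinate lies in at most two windows. After sorting, prefix sums give each inner step in $O(d)$ operations and evaluations of $\chi$, $p_k$ and their derivatives.

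## Theoretical Analysis

Let $\Theta(\Delta)$ be the set of vectors whose distinct entries differ by at least $\Delta$ and whose groups have either one member or at least $m$ members. For $m=1$ the group sizes are unrestricted. We use one design assumption and two alternative noise assumptions.

- ***A.1*** $C_{ii}=1$ for all $i$, and $C\succeq\mu I$.
- ***A.2*** The noise is arbitrary subject to $\|w\|_\infty\le\eta$.
- ***A.3*** $\epsilon\sim\mathcal N(0,\sigma^2I)$. For a failure probability $\delta$, we then put $\tau=\sigma/\sqrt n$, $\eta=\tau\sqrt{\log(1/\delta)}$ and $Q=\delta^{-1/40}$.

Under A.2, we say that $\Omega$ *resolves* $\Delta$ if $\hat\beta$ has the same groups as $\beta^*$ for every $\beta^*\in\Theta(\Delta)$ and every permitted noise.

Under A.3, we say that $\Omega$ resolves $\Delta$ if, for every $\beta^*\in\Theta(\Delta)$, the following holds with probability at least $1-\delta$: the fit $\hat\beta$ has the same $K$ groups as $\beta^*$, and
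$$\|\hat\beta-\beta^*\|\le Q\tau\sqrt K,\qquad |\hat\beta_i-\hat\beta_j|\ge\tau/Q\ \text{ whenever }\hat\beta_i\ne\hat\beta_j. \tag{3}$$
Least squares with known groups has error of order $\tau\sqrt K$. For $\delta=d^{-A}$, condition (3) thus permits polynomially larger errors and polynomially small fitted gaps.

For a class $\mathcal F$, let $\Delta^*(\mathcal F)$ be the infimum of the gaps resolved by some member of $\mathcal F$. Our main result is the following.

**Theorem 1** *(i) Under A.2 with $C=I$, up to absolute constants,*
$$\Delta^*(\mathcal R_k)\asymp\eta\Big(1+\frac d{mk^2}\Big),\qquad \Delta^*(\mathcal R_k^+)\asymp\eta\Big(1+\frac d{mk}\Big),\qquad \Delta^*(\mathcal H)\asymp\eta\,\frac dm .$$
*(ii) There is $\delta_0(\mu)>0$ such that under A.1 and A.3 with $\delta\le\min\{1/d,\delta_0(\mu)\}$, the first two relations hold with constants depending only on $\mu$.*

Resolution at the noise level therefore takes order $\sqrt{d/m}$ in general, and order $d/m$ with convex terms. Theorem 1 follows from three more explicit results. Put
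$$D=\Big\lfloor\frac{d-1}m\Big\rfloor-1\ \ge\ \frac d{3m},\qquad \gamma(\mathcal R_k)=(k-1)^2,\qquad \gamma(\mathcal R_k^+)=\mathrm e\,(k-1),\qquad\gamma(\mathcal H)=1.$$

**Theorem 2** *Assume A.1 and A.2, and let $\mathcal F$ be one of the three classes. If $\Omega\in\mathcal F$ resolves $\Delta$, then $\Delta\ge\eta\max\{2,\ D/\gamma(\mathcal F)\}$.*

This bound does not involve $\mu$, and it assumes nothing about the accuracy of the fitted values. Its Gaussian counterpart is as follows.

**Theorem 3** *Assume A.1 and A.3 with $\delta\le\delta_0(\mu)$, and let $\mathcal F$ be $\mathcal R_k$ or $\mathcal R_k^+$. If $\Omega\in\mathcal F$ resolves $\Delta$, which includes (3), then*
$$\Delta\ge\eta\max\Big\{1,\ \frac{\sqrt\mu\,D}{3\gamma(\mathcal F)}\Big\}.$$

For the upper bounds, let $\hat\beta^{\rm or}$ be the least squares estimator over vectors that are constant on the groups of $\beta^*$. Let $r=X^T(y-X\hat\beta^{\rm or})/n$.

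**Theorem 4** *Assume A.1, and let every group of $\beta^*$ have one member or at least $m$ members. Let $\Omega$ be $\Omega^{\rm Ch}$ or $\Omega^+$, with its width $h$. If $\|r\|_\infty\le\lambda/2$ and the values of $\hat\beta^{\rm or}$ on different true groups are more than $2h$ apart, then $\hat\beta=\hat\beta^{\rm or}$.*

The constants in Theorem 2 are sharp enough to compare the existing methods.

**Corollary 1** *Let $m=1$ and $C=I$, and assume A.2. GFLasso with $\lambda_1=0$ and $\lambda_2=\eta$ resolves every $\Delta>(d+2)\eta$. Every member of $\mathcal R_2\cup\mathcal H$ needs $\Delta\ge(d-2)\eta$. Every member of $\mathcal R_3$ needs $\Delta\ge(d-2)\eta/4$. DFG with any fixed $\lambda_1,\lambda_2\ge0$ needs $\Delta\ge(3d-8)\eta$.*

In this worst-case sense and for large $d$, GFLasso is optimal among pairwise regularizers and among convex homogeneous ones. Triples can gain at most a factor of four, and the DFG triples lose at least a factor of three.

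## Proofs

### Upper Bounds

**Proof of Lemma 1.** By scaling, take $h=\lambda=1$. Fix a window $a$ and a direction $v$, and let dots denote derivatives along $v$. Put $\chi_i=\chi(\beta_i-a)$, $N=\sum_i\chi_i^2$ and $\nu^2=\sum_{i:|\beta_i-a|<1}v_i^2$. Let $W$ be the inner sum in $f_s$.

Up to constants, the $(i,j)$ summand of $W$ is bounded by $\chi_i^2\chi_j^2$. Its derivatives $\partial_i$, $\partial_i\partial_j$ and $\partial_i^2$ are bounded by $\chi_i\chi_j^2$, by $\chi_i\chi_j$, and by $\chi_j^2\,1\{|\beta_i-a|<1\}$, respectively. Since $\sum_i\chi_i|v_i|\le\sqrt N\nu$, we get
$$|W|\lesssim N^2,\quad|\dot W|\lesssim N^{3/2}\nu,\quad|\ddot W|\lesssim N\nu^2,\quad|\dot N|\lesssim\sqrt N\nu,\quad|\ddot N|\lesssim\nu^2.$$
The second derivative of $p(N)W$ is
$$p''\dot N^2W+p'\ddot NW+2p'\dot N\dot W+p\ddot W,$$
whose absolute value is $\lesssim\|p\|_*\nu^2$. Summing over windows proves the Hessian bound, because $\sum_a\nu^2\le2\|v\|_2^2$. The second claim holds because a maximum of convex functions is convex. ∎

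**Proof of Lemma 2.** For $0\le x\le\frac12$, write $x=\sin^2\phi$ with $0\le\phi\le\pi/4$. Then
$$F(x)=\Big(\frac{\sin k\phi}{k\sin\phi}\Big)^2\in[0,1],\qquad 1-F(x)=\frac2{k^2}\sum_{j,l=1}^k\sin^2((j-l)\phi).$$
As $F$ has degree $k-1$ and $F(0)=1$, the claims about the degree and sign of $p_k$ follow.

If $(k-1)\phi\le\pi/2$, the inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives
$$1-F(x)\ge\frac{4(k^2-1)}{3\pi^2}\phi^2\ge\frac{k^2x}{10}.$$
Otherwise $k\sin\phi\ge2\sqrt2\,k\phi/\pi>\sqrt2$, so $F(x)\le\frac12$. Hence $1-F(x)\ge\min\{1,k^2x\}/10$. This gives $Np_k(N)\ge1$ for $m\le N\le d$.

Next let $g(x)=k^2xF(x)\in[0,1]$. We have $|g'(x)|=|T_k'(1-2x)|\le k^2$. Chebyshev's differential equation reads
$$2x(1-x)g''=k^2(1-2g)-(1-2x)g',$$
so $|xg''|\le2k^2$ on $[0,\frac12]$. Therefore
$$|xF'|=|g'/k^2-F|\le2,\qquad |x^2F''|=|xg''/k^2-2xF'|\le6.$$
It follows that $Np_k\le M$, $N^2|p_k'|\le3M$ and $N^3|p_k''|\le12M$. ∎

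**Proof of Theorem 4.** Both regularizers have the form $\sum_{i<j}\kappa_{ij}(\beta)|\beta_i-\beta_j|$. The weights $\kappa_{ij}$ are continuous and nonnegative, and they vanish when $|\beta_i-\beta_j|\ge2h$. In particular $\Omega(\hat\beta^{\rm or})=0$.

Let $i\ne j$ lie in a group of size $s$, so that $s\ge m$. At $\hat\beta^{\rm or}$, some window equals $1$ on this group and $0$ on all others. For $\Omega^{\rm Ch}$, Lemma 2 gives $\kappa_{ij}\ge\lambda p_k(s)\ge\lambda/s$.

For $\Omega^+$, condition on $i,j\in S$, and let $Y$ count the other members of the group in $S$. Then $\mathbb EY\le sk/d$, and Jensen's inequality gives
$$\kappa_{ij}\ge\lambda M^+\frac{k-1}{d-1}\,\mathbb E\frac2{3+Y}\ge\frac\lambda s\,M^+\frac{sk/d}{3+sk/d}\ge\frac\lambda s.$$

We finish with the standard certificate for convex clustering (Panahi et al. 2017; Sun, Toh, and Yuan 2021). The vector $r=-\nabla L(\hat\beta^{\rm or})$ sums to zero on each group $A$. So for every direction $v$,
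$$\sum_{i\in A}r_iv_i=\frac1{|A|}\sum_{\substack{i<j\\ i,j\in A}}(r_i-r_j)(v_i-v_j)\le\frac\lambda{|A|}\sum_{\substack{i<j\\ i,j\in A}}|v_i-v_j|.$$
All directional derivatives of $L+\Omega$ at $\hat\beta^{\rm or}$ are thus nonnegative. Strong convexity completes the proof. ∎

### A Polynomial Inequality

Let $G(b)=\frac12\|b\|^2+\Omega(b)$. Up to a constant, the objective in (1) is
$$G(b)-\langle\beta^*,b\rangle-w^Tb.$$
Gradients and subgradients of restrictions of $G$ to subspaces are taken with respect to $\langle\cdot,\cdot\rangle$.

Split $\{2,\dots,d\}$ into blocks $B_1,\dots,B_D$ of size $m$ and a block $B_0$ of size at least $m$. For $I\subseteq[D]=\{1,\dots,D\}$, let $A_I=\{1\}\cup\bigcup_{j\in I}B_j$. Let $b_I=b_I(u,v)$ equal $u$ on $A_I$ and $v$ elsewhere. As $(u,v)$ varies, these vectors form a plane $U_I$. Put $V_I=U_I+\mathbb Re_1$.

For $I\neq\emptyset$, let $z_I$ be the component of $e_1$ orthogonal to $U_I$ in the inner product $\langle\cdot,\cdot\rangle$. Its first entry exceeds its entries on $A_I\setminus\{1\}$ by exactly $1$. Hence
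$$\mu/2\le\|z_I\|^2=\langle z_I,e_1\rangle\le1.$$

Call $x\in U_I$ *wide* if it has two groups and lies in $\Theta(\Delta)$ and, when $I\ne\emptyset$, the vectors $x\pm\Delta z_I$ have three groups and lie in $\Theta(\Delta)$. This holds whenever the two values of $x$ are far enough apart.

For $\rho>0$ define
$$J_\rho(I)=\frac{G(b_I+\rho e_1)+G(b_I-\rho e_1)-2G(b_I)}\rho\ \ge0.$$
Its limit as $\rho\to0$ is $J_0(I)=G'(b_I;e_1)+G'(b_I;-e_1)$, the jump of the first partial derivative. This is the force that holds coordinate $1$ in the group $A_I$.

**Lemma 3** *Let $\Omega\in\mathcal F$, where $\mathcal F$ is $\mathcal R_k$ or $\mathcal R_k^+$. Let $J$ be $J_0$, or an average of $J_\rho$ over a bounded set of pairs $(u,v)$. Then*
$$\sum_{j=1}^D\big(J(\{j\})-J(\emptyset)\big)\le\gamma(\mathcal F)\max_IJ(I).$$

**Proof.** The function $G$ has order $k$. Terms not involving coordinate $1$ cancel in $J_\rho$. Every other term depends on at most $k-1$ of the indicators $1\{j\in I\}$. So $J_\rho$ is a polynomial of degree at most $k-1$ in these indicators, and so are its limits and averages.

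Include each $j$ in $I$ independently with probability $x$, and let $q(x)=\mathbb EJ(I)$. Then $q$ is a polynomial of degree at most $k-1$, with values in $[0,\max J]$ on $[0,1]$. The left side of the lemma is $q'(0)$. Markov's inequality states that a polynomial of degree at most $l$ with values in $[0,H]$ on $[0,1]$ has derivative at most $l^2H$ in absolute value there (Borwein and Erdélyi 1995). This proves the claim for $\mathcal R_k$.

For $\mathcal R_k^+$, we have $J=\sum_lJ^{(l)}$, where each $J^{(l)}\ge0$ depends only on $I\cap S_l$ and $|S_l|\le k-1$. The convex quadratic contributes a nonnegative constant. Take $x=1/(k-1)$. For $j\in S_l$, the event $I\cap S_l=\{j\}$ has probability $x(1-x)^{|S_l|-1}\ge x/\mathrm e$. Hence
$$\max J\ge q(x)\ge\frac x{\mathrm e}\sum_l\sum_{j\in S_l}J^{(l)}(\{j\})\ge\frac x{\mathrm e}\sum_j\big(J(\{j\})-J(\emptyset)\big).\qquad∎$$

### Lower Bound for Bounded Noise

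**Proof of Theorem 2.** The pairs $(\beta^*,w)=(0,\Delta Ce_1/2)$ and $(\Delta e_1,-\Delta Ce_1/2)$ give the same estimator. Since $\|Ce_1\|_\infty\le1$, we must have $\Delta>2\eta$.

*Step 1: one pair $(u,v)$ that serves every $I$.* For almost every $(u,v)$, the restriction $G|_{U_I}$ has a gradient $\theta_I\in U_I$ at $b_I$. Write the difference between the two values of $x\in U_I$ as $\langle x,g_I\rangle$, with $g_I\in U_I$. By strong convexity, $\langle\theta_I,g_I\rangle$ increases at a uniformly positive rate along lines parallel to $g_I$. So the points at which $\theta_I$ is not wide meet each such line in a set of uniformly bounded length.

By Fubini's theorem, these points occupy area $O(R)$ in the disc of radius $R$ in the $(u,v)$ plane. There are finitely many $I$. We can therefore fix $(u,v)$, with $u\notin\{0,v\}$, such that every $\theta_I$ exists and is wide. Since $e_1\in U_\emptyset$, we have $J_0(\emptyset)=0$.

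*Step 2: $J_0(I)\ge2\eta$ for $I\ne\emptyset$.* Choose $i\in A_I\setminus\{1\}$. Take $\beta^*=\theta_I$ and $w=t(e_1-e_i)$ with $|t|\le\eta$. Recovery forces $\hat\beta\in U_I$. On $U_I$ we have $w^Tb=0$, so $\hat\beta$ minimizes $G-\langle\theta_I,\cdot\rangle$ there. Thus $\hat\beta=b_I$. It follows that $C\theta_I\pm\eta(e_1-e_i)$ are Euclidean subgradients of $G$ at $b_I$. Their first entries differ by $2\eta$, which proves the claim.

*Step 3: $J_0(I)\le2\Delta$ for $I\ne\emptyset$.* Take $\beta^*=\theta_I+\Delta z_I$ and $w=0$. Recovery gives $\hat\beta=b_I+tz_I+a$ with $a\in U_I$ and $t\ne0$. Compare this with the noiseless case of Step 2. Monotonicity of subgradients gives $\langle\Delta z_I,\hat\beta-b_I\rangle\ge0$, so $t>0$.

Let $\Psi=G-\langle\beta^*,\cdot\rangle$. The directional derivative $\Psi'(b_I;\cdot)$ is sublinear, vanishes on $U_I$, and is nonpositive at $\hat\beta-b_I$. Since $e_1\in(\hat\beta-b_I)/t+U_I$, we obtain $\Psi'(b_I;e_1)\le0$. Hence
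$$G'(b_I;e_1)\le\langle\theta_I,e_1\rangle+\Delta.$$
The choice $\beta^*=\theta_I-\Delta z_I$ likewise gives $G'(b_I;-e_1)\le-\langle\theta_I,e_1\rangle+\Delta$. Adding the two bounds proves the claim.

Lemma 3 now yields $2\eta D\le2\Delta\gamma(\mathcal F)$ for $\mathcal R_k$ and $\mathcal R_k^+$.

*Step 4: the class $\mathcal H$.* Steps 1–3 did not use the order. Let $u_1,\dots,u_D,v$ be distinct, and put
$$b(t)=te_1+\sum_ju_j\mathbf 1_{B_j}+v\mathbf 1_{B_0}.$$
Fix $j$, and let $U$ be the space of vectors constant on the groups of $b(u_j)$. Since $\Omega$ is Lipschitz, any subgradient $\theta$ of $G|_U$ at $R\,b(u_j)$ lies within a distance of $R\,b(u_j)$ that is bounded uniformly in $R$. For large $R$, the vector $\theta$ therefore belongs to $\Theta(\Delta)$ and has the groups of $b(u_j)$.

The argument of Step 2, applied to $U$ and $\theta$, shows that the first partial derivative of $\Omega$ jumps by at least $2\eta$ at $R\,b(u_j)$. By homogeneity, the same is true at $b(u_j)$. Hence
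$$t\mapsto\Omega(b(t))-\eta\sum_j|t-u_j|$$
is convex. Convexity persists as all $u_j\to u$, so $J_0([D])\ge2\eta D$. Step 3 gives $\Delta\ge\eta D$. ∎

**Remark 2** *Singleton groups are not essential to the bound $\eta D/\gamma(\mathcal F)$. Replace coordinate $1$ by a block $B$ of size $m$, replace $e_1$ by $\mathbf 1_B$, and use $w=t(\mathbf 1_B-\mathbf 1_{B_j})$. Steps 2 and 3 become $2m\eta\le J_0(I)\le2m\lambda_{\max}(C)\Delta$. So if all groups have at least $m$ members, the bound holds with $D$ replaced by $(\lfloor d/m\rfloor-2)/\lambda_{\max}(C)$.*

### Lower Bound for Gaussian Noise

The noise vectors used above have probability zero under A.3. We replace them by nearby successful ones, and we replace derivatives by averaged finite differences.

**Proof of Theorem 3.** Rescale so that $\tau=1$, and put $\rho=Q^{-9/2}$. The constants in $O(\cdot)$ are absolute, and $\delta$ is taken small in terms of $\mu$ only.

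Testing $\beta^*=0$ against $\beta^*=\Delta e_1$ gives $\Phi(-\Delta/2)\le\delta$, where $\Phi$ is the standard normal distribution function. Hence $\Delta\ge\eta\ge1$.

*Step 1: steering the noise.* Call a fit *good* if it has the groups of $\beta^*$ and satisfies (3). We claim:

(∗) For every $\beta^*\in\Theta(\Delta)\cap V_I$ and every $x\in V_I$ with $\|x\|\le\eta$, there are a good fit $\hat b\in V_I$ and a subgradient $\zeta$ of $G|_{V_I}$ at $\hat b$ such that
$$\|\zeta-\beta^*-x\|\le Q^{-6},\qquad\|\hat b-\beta^*\|\le2Q.$$

Indeed, the projection $\xi$ of $C^{-1}w$ onto $V_I$ is standard Gaussian for $\langle\cdot,\cdot\rangle$, in dimension at most three. For absolute constants $c,c'>0$,
$$\mathbb P(\|\xi-x\|\le Q^{-6})\ge cQ^{-18}\exp\big(-(\eta+Q^{-6})^2/2\big)\ge c'\delta^{0.95}>\delta.$$
So some outcome in this event gives a good fit. That fit lies in $V_I$ and has at most three groups. It minimizes $G-\langle\beta^*+\xi,\cdot\rangle$ over $V_I$. Taking $\zeta=\beta^*+\xi$ proves (∗).

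*Step 2: slopes along $U_I$.* Suppose $v-u$ is so large that, for every $I$, all vectors of $U_I$ within $16Q$ of $b=b_I$ are wide. Let $\theta$ be any subgradient of $G|_{U_I}$ at $b$. We claim that
$$\|\theta-b\|\le16Q. \tag{4}$$
If $\theta\ne b$, apply (∗) with $\beta^*=b+6Q(\theta-b)/\|\theta-b\|$ and $x=0$. Then $\hat b\in U_I$, and monotonicity gives $\langle\zeta-\theta,\hat b-b\rangle\ge0$. Therefore
$$4Q\|\theta-b\|\le\langle\theta-b,\hat b-b\rangle\le\langle\zeta-b,\hat b-b\rangle\le64Q^2,$$
which is (4). In particular, $\theta$ is wide, and $\Omega|_{U_I}$ is Lipschitz on the half-plane under consideration.

Let $(u,v)$ be uniform on $[0,R]\times[2R,3R]$, and fix $f\in U_I$. For large $R$, the increment $\Omega(b+f)-\Omega(b)$ is bounded uniformly on this square and on its shift by $-f$. The total variation distance between the laws of $b$ and $b-f$ tends to zero as $R\to\infty$. So the mean second difference of $\Omega$ along $f$ tends to zero, and for large $R$,
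$$\mathbb E\,[G(b+f)+G(b-f)-2G(b)]\le2\|f\|^2. \tag{5}$$
We use (5) for only finitely many pairs $(I,f)$, and fix one $R$ for all of them. Put $\bar J=\mathbb EJ_\rho$. With $I=\emptyset$ and $f=\rho e_1$, inequality (5) gives $\bar J(\emptyset)\le2\rho$.

*Step 3: fusion.* Let $I\ne\emptyset$. Apply (∗) with $\beta^*=\theta$ and $x=\pm\eta z_I/\|z_I\|$. Then $\hat b\in U_I$ and $\|\hat b-b\|\le18Q$. The subgradient inequalities at $\hat b$ and at $b$ give
$$G(b\pm\rho e_1)\ge G(b)+\langle\theta-\zeta,\hat b-b\rangle\pm\rho\langle\zeta,e_1\rangle.$$
Since $x$ is orthogonal to $U_I$, the middle term is at least $-18Q^{-5}$. The last term is at least $\pm\rho\langle\theta,e_1\rangle+\rho\eta\|z_I\|-\rho Q^{-6}$. Adding the two cases gives
$$J_\rho(I)\ge\sqrt{2\mu}\,\eta-O(Q^{-1/2}). \tag{6}$$

*Step 4: discrimination.* Let $I\ne\emptyset$. Apply (∗) with $\beta^*=\theta+\Delta z_I$ and $x=0$. By (3) and (4),
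$$\hat b=b+tz_I+a,\qquad a\in U_I,\qquad\|a\|\le18Q,\qquad|t|\ge1/Q.$$
To find the sign of $t$, apply (∗) again with $\beta^*=\theta$ and $x=0$, obtaining $\hat b_0\in U_I$ and $\zeta_0$. Monotonicity gives
$$0\le\langle\zeta-\zeta_0,\hat b-\hat b_0\rangle\le\Delta t\|z_I\|^2+2Q^{-6}(|t|+4Q).$$
Since $\Delta\|z_I\|^2\ge\mu/2$, this excludes $t\le-1/Q$ when $\delta$ is small. So $t\ge1/Q$.

Put $\alpha=\rho/t\le\frac12$ and
$$f=\frac{\rho(e_1-z_I)-\alpha a}{1-\alpha}\in U_I.$$
Then $\|f\|\le\omega:=38\rho Q^2$, and $b+\rho e_1=\alpha\hat b+(1-\alpha)(b+f)$. The convex function $G-\langle\zeta,\cdot\rangle$ is minimized over $V_I$ at $\hat b$. Its value at $b+\rho e_1$ is therefore at most its value at $b+f$. Writing $H(f)=G(b+f)-G(b)-\langle\theta,f\rangle$, we obtain
$$G(b+\rho e_1)-G(b)\le\rho\langle\theta,e_1\rangle+\rho\Delta+Q^{-6}(\rho+\omega)+H(f).$$

Fix orthogonal vectors $f_1,f_2\in U_I$ of length $2\omega$, independent of $(u,v)$. Then $f$ lies in the convex hull of $\pm f_1,\pm f_2$. Since $H$ is convex and nonnegative on $U_I$,
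$$H(f)\le\sum_{i=1,2}\big(H(f_i)+H(-f_i)\big).$$
The right side is a sum of two second differences of $G$, and by (5) its mean is at most $16\omega^2$. The choice $\beta^*=\theta-\Delta z_I$ bounds $G(b-\rho e_1)-G(b)$ in the same way, with $-\rho\langle\theta,e_1\rangle$ in place of $\rho\langle\theta,e_1\rangle$. As $\omega^2/\rho=O(Q^{-1/2})$, we conclude that
$$\bar J(I)\le2\Delta+O(Q^{-1/2}). \tag{7}$$

For small $\delta$, inequalities (6) and (7) and the bound $\bar J(\emptyset)\le2\rho$ give $\bar J(\{j\})-\bar J(\emptyset)\ge\sqrt\mu\,\eta$ and $\max\bar J\le3\Delta$. Lemma 3 completes the proof. ∎

### Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Theorems 2 and 3 give the lower bounds.

For the upper bounds in (i), $\hat\beta^{\rm or}$ averages $\beta^*+w$ within groups. So $\|r\|_\infty\le2\eta$ and $\|\hat\beta^{\rm or}-\beta^*\|_\infty\le\eta$. Theorem 4 applies with $\lambda=4\eta$ and $\Delta=3h+2\eta$. The definitions of $h$ give the first two rates.

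For $\mathcal H$ we use the known argument for all-pairs fusion. Take GFLasso with $\lambda_1=0$ and $\lambda_2=2\eta/\max\{m,2\}$. Define a candidate by
$$b_i=\hat\beta_i^{\rm or}-\lambda_2\sum_j\operatorname{sign}(\beta^*_i-\beta^*_j).$$
If $\Delta>2\eta+\lambda_2d$, it keeps the true groups strictly ordered. It satisfies the optimality conditions, with subgradient $(w_i-w_j)/(\lambda_2s)\in[-1,1]$ for a pair inside a group of size $s$. This gives the third rate.

For (ii), the entries of $r$ and of $\hat\beta^{\rm or}-\beta^*$ are centered Gaussians with variances at most $\tau^2$ and $\tau^2/\mu$, respectively. Also, $\|\hat\beta^{\rm or}-\beta^*\|^2/\tau^2$ is chi-squared with $K$ degrees of freedom. Let $\ell=\sqrt{2\log(6d/\delta)}$. With probability at least $1-\delta$,
$$\|r\|_\infty\le\tau\ell,\qquad\|\hat\beta^{\rm or}-\beta^*\|_\infty\le\frac{\tau\ell}{\sqrt\mu},\qquad\|\hat\beta^{\rm or}-\beta^*\|\le\tau\Big(\sqrt K+\sqrt{2\log(3/\delta)}\Big).$$
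Theorem 4 applies with $\lambda=2\tau\ell$ and $\Delta=3h+2\tau\ell/\sqrt\mu$. The fitted gaps are at least $3h\ge\tau$, so (3) holds for small $\delta$. Finally, $\tau\ell\asymp\eta$ when $\delta\le1/d$. ∎

**Proof of Corollary 1.** The GFLasso bound was just proved. The next two bounds are Theorem 2 with $D=d-2$.

For DFG, a triple with values $a\le b\le c$ contributes $\lambda_2[2(c-a)+\max\{b-a,c-b\}]$. As a function of $t$, the slope for the triple $(t,u,u)$ jumps by $6\lambda_2$ at $t=u$. For $(t,u,v)$ it jumps by $\lambda_2$, and for $(t,v,v)$ it does not jump. The $\ell_1$ term has no jump at $u\ne0$. With $s=|I|$, this gives
$$J_0(I)=\lambda_2\,[3s(s-1)+s(d-1-s)].$$
In the proof of Theorem 2, Step 2 with $s=1$ gives $\lambda_2(d-2)\ge2\eta$. Step 3 with $s=d-2$ gives $\lambda_2(d-2)(3d-8)\le2\Delta$. Hence $\Delta\ge(3d-8)\eta$. ∎

## Conclusion and Future Work

We determined, up to constants, how the worst-case resolution of strongly convex feature grouping depends on the interaction order of a fixed regularizer. In the settings of Theorem 1, order $k$ gains a factor $k^2$ until the noise level is reached, and a factor $k$ if every term is convex. Under bounded noise, convex homogeneous regularizers gain nothing in rate from a higher order.

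Three questions remain open. The first is whether condition (3) can be dropped from the Gaussian lower bound. The second is how much a few parameters tuned on the response can help. The third is whether a similar law holds for sparse models with $n<d$.
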